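# Optimal Almost Sure Rates for Semi-decentralized Zeroth-order Stochastic Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study strongly monotone stochastic games with shared constraints in which each player observes only noisy values of its own cost. Zou and Lygeros proved that a semi-decentralized zeroth-order method converges almost surely to the variational equilibrium, without an explicit rate. We determine the best possible rate. For a Lipschitz pseudo-gradient and noise of finite variance, the squared error of our last iterate is almost surely $O(\sqrt{\log\log k/k})$, even if the shared constraints are nonlinear, unknown and measured with noise. With smoothness of order $\kappa$ and exact constraint readings, the rate is $(\log\log k/k)^{\kappa/(\kappa+1)}$. No algorithm improves on these rates, including the iterated logarithm. Given a strictly feasible starting region, all plays satisfy the shared constraints with any prescribed confidence. A simpler variant attains the optimal mean-square rate.**

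***Index Terms*—Stochastic generalized Nash equilibrium, zeroth-order algorithm, almost sure convergence rate, feasible play, lower bounds.**

## I. Introduction

Generalized Nash equilibrium (GNE) problems describe agents who compete for limited common resources. When costs depend on random effects of unknown law, gradients are unavailable, and the agents must learn from the costs they incur. It then matters how many plays they need, and whether these plays respect the resource limits.

Payoff-based GNE learning with a dual player was studied by Tatarenko and Kamgarpour [2]. Zou and Lygeros [1] treated strongly monotone games with noisy costs and affine coupling constraints. Their Theorem III.1 gives almost sure convergence of a regularized primal-dual method, with no explicit rate. The best rates we know of are those of [3], [4], where costs are observed without noise. The mean-square error in [4] is $O(k^{-1/4+\epsilon})$ with one-point feedback and $O(k^{-1/2+\epsilon})$ with two-point feedback. For interior equilibria the exponents improve to $4/15-\epsilon$ and $4/7$. The two-point bounds rely on a gradient estimate of bounded variance, which is lost when each observation carries fresh noise. None of these methods keeps its plays within the shared constraints.

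More is known about simpler problems. Without coupling constraints, mean-square rates of order $k^{-1/2}$, possibly up to logarithms, hold for smooth strongly monotone games [5], [6]. For a single decision maker, the optimal exponents under higher smoothness are due to Polyak and Tsybakov [7], and functional constraints are considered in [8], [9]. Tight time-uniform bounds with an iterated logarithm are known for stochastic gradient descent [10]. Feasible exploration has been studied for optimization with unknown constraints [11], [12], and for GNE dynamics based on control barrier functions [13].

This paper keeps the architecture of [1], with local updates and one coordinator, and strengthens its theorem in three ways.

- *Rate.* We obtain the almost sure rate $(\log\log k/k)^{\kappa/(\kappa+1)}$ and the mean-square rate $k^{-\kappa/(\kappa+1)}$, where $\kappa=1$ is the setting of [1]. Already for $\kappa=1$, and despite the noise, this improves both general bounds of [4]. For $\kappa\ge2$ it also improves on the exponent $4/7$.
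- *Optimality.* We prove matching lower bounds, one of which holds almost surely on a fixed game. Noise in the constraint readings leaves the rate unchanged when $\kappa=1$, but caps the uniform exponent at $1/2$ however smooth the game is.
- *Feasibility.* The shared constraints may be nonlinear and unknown to everyone. The same run that attains the optimal almost sure rate never violates them, with prescribed confidence.

Section II describes the game. Section III presents the algorithm and the results, Section IV applies them to a Cournot market, and Section V concludes. The longer proofs are in the Appendix.

## II. Formulation of the Game

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $[\cdot]_+$ for the positive part. For an integer $q\ge1$, a map is *$q$-smooth* if it has $q-1$ continuous derivatives, the last of which is Lipschitz. Thus $1$-smooth means Lipschitz.

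### A. Stochastic Generalized Game

Player $i\in\{1,\dots,N\}$ chooses $u_i\in\mathcal U_i\subset\mathbb R^d$ and has expected cost $f_i(u)$. With $\mathcal U=\prod_i\mathcal U_i$ and $c:\mathcal U\to\mathbb R^m$, the feasible set is
$$\mathcal Q=\{u\in\mathcal U: c(u)\le0\}.$$
Let $M=(\nabla_{u_i}f_i)_{i}$ be the pseudo-gradient and $J$ the Jacobian of $c$. Fix an integer $\kappa\ge1$.

**Assumption 1.** *Each $\mathcal U_i$ is compact and convex, and contains a ball $\mathcal B_i$, known to player $i$, with center $u_i^\circ$ and radius $\rho$. Each $f_i$ is continuously differentiable and each $c_l$ is convex. For some $s>0$, some point of $\mathcal U$ satisfies $c_l\le-s$ for all $l$.*

**Assumption 2.** *On $\mathcal U$, the map $M$ is $\tau$-strongly monotone and $\kappa$-smooth, and $c$ is $2\kappa$-smooth.*

**Assumption 3.** *When $x\in\mathcal U$ is played, player $i$ observes a scalar $F_i$ and the coordinator observes a vector $Z$. Given the past and the players' current random choices, these have means $f_i(x)$ and $c(x)$, and every entry has variance at most $\nu^2$. If $\kappa\ge2$, then $Z=c(x)$.*

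The model of [1] is the case $\kappa=1$, $c(u)=Au-b$, $Z=c(x)$. We read its Slater condition jointly, so that a multiplier exists. Its conditions on $M$ are written on $\mathcal Q$, but are applied in its proof outside $\mathcal Q$; see Remark III.1. The next assumption is used only for statements about feasibility.

**Assumption 4.** *$c_l(w)\le-s$ for all $l$ and all $w\in\prod_i\mathcal B_i$.*

The *data* are $N,d,m,\kappa,\tau,\rho,s,\nu$, the diameter $R$ of $\mathcal U$, and a common bound on $|f_i|$, $M$, $c$ and the derivatives and Lipschitz constants in Assumption 2. The letter $C$ denotes constants that depend only on the data and may change from line to line.

The variational stochastic GNE is the point $u^*\in\mathcal Q$ with $\langle M(u^*),u-u^*\rangle\ge0$ for all $u\in\mathcal Q$. It exists and is unique, since $M$ is continuous and strongly monotone [14, Theorem 2.3.3].

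### B. Extended Game

By Slater's condition there is a multiplier $\lambda\ge0$, meaning that
$$\langle M(u^*)+J(u^*)^\top\lambda,u-u^*\rangle\ge0\quad\forall u\in\mathcal U,\qquad\langle\lambda,c(u^*)\rangle=0.\tag{1}$$
The pairs $(u^*,\lambda)$ are the Nash equilibria of the extended game of [1], [2], in which an additional player chooses $\lambda$. The multipliers form a closed convex set, and $\lambda^*$ denotes the one of least norm. The following lemma is the nonlinear form of [4, Lemma 4].

**Lemma II.1.** *For each $r>0$ there is $u^r\in\mathcal U$ such that, with $\lambda^r=[c(u^r)]_+/r$,*
$$\langle M(u^r),u-u^r\rangle+\langle\lambda^r,c(u)-c(u^r)\rangle\ge0\quad\forall u\in\mathcal U.\tag{2}$$
*Moreover $\|\lambda^r\|\le\|\lambda^*\|\le C$. The quantity $\|u^r-u^*\|^2/r+\|\lambda^r-\lambda^*\|^2$ is at most $C$ and tends to $0$ as $r\downarrow0$.*

*Proof.* Let $u^r$ solve the variational inequality of the continuous map $M+J^\top[c]_+/r$ on the compact convex set $\mathcal U$. Convexity of $c$ gives (2). Likewise, (1) gives
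$$\langle M(u^*),u-u^*\rangle+\langle\lambda^*,c(u)\rangle\ge0\quad\forall u\in\mathcal U.$$
At the Slater point this shows $\|\lambda^*\|\le C$. Take it at $u=u^r$ and add (2) at $u=u^*$. Since $c(u^*)\le0$, $c(u^r)\le r\lambda^r$ and $\langle\lambda^r,c(u^r)\rangle=r\|\lambda^r\|^2$, we get
$$\tau\|u^r-u^*\|^2\le r\langle\lambda^r,\lambda^*-\lambda^r\rangle .$$
Hence $\|\lambda^r\|\le\|\lambda^*\|$ and $u^r\to u^*$. Every cluster point of $\lambda^r$ satisfies (1), because $\lambda^r_l=0$ for small $r$ when $c_l(u^*)<0$. It therefore equals $\lambda^*$. The last display now gives the remaining claims. □

## III. Semi-decentralized Zeroth-order Algorithm

### A. Background: Stages and probes

The algorithm runs in stages $j=1,2,\dots$ with constant parameters in each stage. Choose a risk level $\alpha\in(0,1)$ and integer *gains* $K_j$ with $K_1\ge\kappa$ and $K_j\le K_{j+1}\le2K_j$. Set
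$$\sigma_j=2^{-j}K_j^{-7},\qquad\delta_j=\sigma_j^\kappa,\qquad r_j=K_j^5\delta_j^2,\qquad L_j=\Big\lceil\log\frac{4(m+4)j^2}{\alpha}\Big\rceil,$$
$$n_j=\frac{K_j^{14}L_j}{\sigma_j^2\delta_j^2},\qquad h_j=\frac{K_j}{n_j},\qquad T_j=\frac{n_j\sigma_j}{K_j^5}.\tag{3}$$
Stage $j$ has $n_j$ iterations, divided into $K_j^5/\sigma_j$ *windows* of $T_j$ iterations. All three numbers are integers. The probing radius is $\sigma_j$, the target accuracy $\delta_j$, the regularization $r_j$ and the step size $h_j$. We omit $j$ when the stage is fixed.

At iteration $k$, player $i$ independently draws $v_{i,k}$ uniformly from the unit sphere. Put $w_k=u^\circ+\rho v_k$. In $2\kappa$ consecutive rounds the players play
$$x_k^q=u_k+q\sigma(w_k-u_k)\in\mathcal U,\qquad q=1,\dots,2\kappa.\tag{4}$$
Spherical sampling combined with a contraction toward an interior ball comes from [15]. The state $u_k$ is not itself played and may lie slightly outside $\mathcal Q$. Under Assumption 4, convexity gives
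$$\max_lc_l(u_k)\le s\sigma\quad\Longrightarrow\quad c_l(x_k^q)\le(1-q\sigma)s\sigma-q\sigma s\le0.\tag{5}$$

### B. Primal updates: Extrapolation process

Information at $u_k$ is recovered by extrapolation along the ray (4), a one-sided version of the higher-order differences of Fabian [16]. Let $a_q,b_q$ be the interpolation weights for which
$$\sum_{q=1}^{2\kappa}a_qP(q)=P'(0),\qquad\sum_{q=1}^{2\kappa}b_qP(q)=P(0)$$
for all polynomials $P$ of degree less than $2\kappa$. For $\kappa=1$ they are $(-1,1)$ and $(2,-1)$.

As is usual for heavy-tailed noise [17], each observed scalar is truncated. We clip it to $[-1/(\sigma\delta),1/(\sigma\delta)]$, and write $\bar F_{i,k}^q$ and $\bar Z_k^q$ for the clipped observations at $x_k^q$. Given a price $p_k\in\mathbb R^m_{\ge0}$, the coordinator broadcasts the single number $\sum_qa_q\langle p_k,\bar Z_k^q\rangle$. Player $i$ then computes
$$g_{i,k}=\frac{d}{\rho\sigma}\sum_qa_q\big(\bar F_{i,k}^q+\langle p_k,\bar Z_k^q\rangle\big)v_{i,k},\qquad u_{i,k+1}=\Pi_{\mathcal U_i}(u_{i,k}-hg_{i,k}).\tag{6}$$

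### C. Dual updates: Regularization and surcharge

Let $\Lambda=\{\lambda\ge0:\|\lambda\|\le K\}$. The coordinator sets
$$\hat c_k=\sum_qb_q\bar Z_k^q,\qquad\lambda_{k+1}=\Pi_\Lambda\Big(\lambda_k+\frac hr(\hat c_k-r\lambda_k)\Big).\tag{7}$$
The dual Tikhonov term is that of [1], [4], but the dual step is $h/r$ instead of $h$. The primal and dual errors then contract at the same speed in the metric $\|u\|^2+r\|\lambda\|^2$, however small $r$ is. Unequal steps are familiar from primal-dual methods for strongly convex problems [18].

To keep the plays feasible we add a faster correction, in the spirit of Polyak's switching method [19]. Let $y_k$ be the average of $\hat c$ over the window preceding that of $k$, with $y_k=0$ in the first window of each stage. The price is the multiplier plus a *surcharge*:
$$p_{k,l}=\lambda_{k,l}+K^2\,\mathbf 1\{y_{k,l}>\sigma/K\}.\tag{8}$$
With high probability the surcharge acts only on constraints that $u_k$ really violates. It then pushes toward the equilibrium as well as toward $\mathcal Q$, so it does not spoil the rate.

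Write $\mathbb E_k$ for expectation given the history before iteration $k$. A random vector $Y$ generated at iteration $k$ has *size $A$* if $\mathbb E_k\|Y\|^2\le A^2$ and $\|Y\|\le A/(\sigma\delta)$.

**Lemma III.1.** *Under Assumptions 1–3, if $K$ exceeds a constant depending only on the data, then*
$$\|\mathbb E_kg_k-M(u_k)-J(u_k)^\top p_k\|\le CK^2\delta,\qquad\|\mathbb E_k\hat c_k-c(u_k)\|\le C\delta^2 .$$
*Moreover $\hat c_k$ has size $C$, and $G_k:=\big(g_k,(c(u_k)-\hat c_k)/\sqrt r\big)$ has size $CK^2/\sigma$.*

*Proof.* See Appendix A. □

### D. The algorithm and its convergence

**Algorithm 1**

1. Initialize $k=1$, $u_1=u^\circ$, $\lambda_1=0$.
2. For $j=1,2,\dots$, set the parameters (3) and repeat $n_j$ times:
   - the coordinator forms the price (8);
   - the players play (4) and update by (6);
   - the coordinator updates by (7), and $k\leftarrow k+1$.

Let $j(k)$ denote the stage containing iteration $k$.

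**Theorem III.1.** *Under Assumptions 1–3 there are constants $K_0$ and $C$, depending only on the data, with the following properties.*

1. *If $K_1\ge K_0$, then with probability at least $1-\alpha$, for all $k\ge1$,*
$$\|u_k-u^*\|^2\le CK_{j(k)}^{21\kappa}\left(\frac{\log(2/\alpha)+\log\log(3k)}{k}\right)^{\kappa/(\kappa+1)}.\tag{9}$$
*On the same event, under Assumption 4, every play lies in $\mathcal Q$.*
2. *If $K_j\ge K_0$ for some $j$, then almost surely (9) holds for all large $k$ and, under Assumption 4, only finitely many plays lie outside $\mathcal Q$.*
3. *If $K_j\to\infty$, then $(u_k,\lambda_k)\to(u^*,\lambda^*)$ almost surely.*
4. *If $K_j\equiv K\ge K_0$, $L_j$ is replaced by $1$, and the surcharge is omitted, then for all $k\ge1$,*
$$\mathbb E\|u_k-u^*\|^2\le CK^{21\kappa}k^{-\kappa/(\kappa+1)}.$$

*Proof.* See Appendix B. □

**Corollary III.1.** *With a constant gain $K\ge K_0$, almost surely*
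$$\|u_k-u^*\|^2=O\big((\log\log k/k)^{\kappa/(\kappa+1)}\big).$$
*For any sequence $\phi_k\to\infty$ there are gains, depending only on $(\phi_k)$ and $\kappa$, for which almost surely $(u_k,\lambda_k)\to(u^*,\lambda^*)$ and*
$$\|u_k-u^*\|^2=o\big(\phi_k(\log\log k/k)^{\kappa/(\kappa+1)}\big).$$

*Proof.* Use items 2 and 3. For the second claim, note that $k\ge j(k)$, and take $K_j\to\infty$ with $K_j^{21\kappa}=o(\inf_{k\ge j}\phi_k)$. □

The second claim recovers the whole conclusion of [1, Theorem III.1], again without knowledge of the constants of the game. Its rate is within an arbitrarily slowly growing factor of the optimal one.

**Remark III.1.** For $\kappa=1$ and under Assumption 4, item 1 remains true if $M$ is $\tau$-strongly monotone and $L$-Lipschitz only on $\mathcal Q$. To see this, let $\gamma=\tau/L^2$ and
$$\tilde M(u)=M(\Pi_{\mathcal Q}u)+(u-\Pi_{\mathcal Q}u)/\gamma.$$
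Then $I-\gamma\tilde M=(I-\gamma M)\circ\Pi_{\mathcal Q}$ is a contraction, so $\tilde M$ is a strongly monotone Lipschitz extension of $M|_{\mathcal Q}$. Consider the auxiliary process that replaces the cost terms of $g_k$ by $\tilde M(u_k)$ whenever $\max_lc_l(u_k)>s\sigma$. At all other iterations, the points averaged in (10) below lie in $\mathcal Q$, by the calculation in (5). So Lemma III.1, and hence Appendix B, applies to this process with $\tilde M$. On the event constructed there the replacement never occurs, and the two processes coincide.

### E. Lower bounds

Here an *algorithm* is any randomized, adaptive, possibly centralized rule that plays points of $\mathcal U$ and returns an estimate $\hat u_t$ after $t$ plays. It may violate the shared constraints.

**Theorem III.2.** *For each $\kappa$ there are $c_0>0$ and a family of two-player games, satisfying Assumptions 1–4 with common data and a known affine constraint, such that the following hold for every algorithm.*

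1. *For some game in the family, almost surely,*
$$\limsup_{t\to\infty}\Big(\frac{t}{\log\log t}\Big)^{\kappa/(\kappa+1)}\|\hat u_t-u^*\|^2\ge c_0 .$$
2. *For each $t\ge1$ and $\alpha\in(0,1/8]$, some game in the family satisfies, with probability greater than $\alpha$,*
$$\|\hat u_t-u^*\|^2\ge c_0\min\{1,\log(1/\alpha)/t\}^{\kappa/(\kappa+1)}.$$

*Suppose instead that the constraint readings carry standard Gaussian noise.*

3. *For each $t\ge1$ there are two games with the same known quadratic costs and with affine constraints, satisfying Assumptions 1, 2 and 4 with data independent of $t$, such that every algorithm has $\|\hat u_t-u^*\|^2\ge1/(4\sqrt t)$ with probability at least $1/5$ on one of them.*

*Proof.* See Appendix C. □

Each iteration of Algorithm 1 uses $2\kappa$ plays. So for constant gain, the exponent, the iterated logarithm and the dependence on $\alpha$ in (9) are all optimal. Taking $\alpha=1/8$ shows that the mean-square rate is optimal too. The exponent in item 2 is the classical one of [7], and item 1 is a pathwise refinement of it. Item 3 shows why Assumption 3 requires exact readings when $\kappa\ge2$.

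## IV. Application Scenario

Consider the Cournot model of [1]. Factory $i$ chooses its production in a box $[0,\bar u_i]$, total production satisfies $\sum_iu_i\le b$ with $b>0$, and
$$f_i(u)=\|u_i\|^2-2\Big\langle p_0-\frac1N\sum_{i'}u_{i'},\,u_i\Big\rangle .$$
The map $M$ is affine, with Jacobian $(2+2/N)I+(2/N)\mathbf 1\mathbf 1^\top\otimes I_d$. Hence Assumption 2 holds for every $\kappa$, with $\tau=2+2/N$.

Choose $\rho>0$ so that $2\rho$ is at most every capacity and $4N\rho\le\min_lb_l$. Then $u_i^\circ=\rho\mathbf 1$ satisfies Assumptions 1 and 4 with $s=\min_lb_l/2$.

If total production is metered exactly, as in [1], then for any $\epsilon>0$ a large enough $\kappa$ gives $\|u_k-u^*\|^2=O(k^{-1+\epsilon})$ almost surely. With a noisy meter, $\kappa=1$ gives $O(\sqrt{\log\log k/k})$. In both cases we take a constant gain $K\ge K_0$, and with probability at least $1-\alpha$ production never exceeds $b$. These statements follow from Theorem III.1; we report no simulations.

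## V. Conclusions and Future Work

We have determined the optimal almost sure, high-probability and mean-square rates for zeroth-order equilibrium seeking in strongly monotone stochastic generalized games. They are attained with one broadcast scalar per iteration, and the first two are compatible with feasible play.

Optimality here concerns $k$ and $\alpha$. The powers of $K$ in (3) were chosen to simplify the proof and give very large constants, so practical tuning and the best dependence on dimension remain open. We have proved convergence of the multiplier only for diverging gains, and the mean-square bound only without the surcharge.

## Appendix

### A. Proof of Lemma III.1

Every observed scalar $X$ has conditional second moment at most $C$, and $|X-\bar X|\le\sigma\delta X^2$. So $\bar X$ has size $C$, and clipping changes the conditional mean by at most $C\sigma\delta$. Exact constraint readings are not clipped at all when $K$ is large. Since $\|p_k\|\le CK^2$, the vector $\hat c_k$ has size $C$ and $g_k$ has size $CK^2/\sigma$.

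Let $\varphi$ be $f_i$ or some $c_l$. Obtain $\tilde w$ from $w_k$ by replacing $v_{i,k}$ with a uniform point of the unit ball. The divergence theorem in the variable of player $i$ gives
$$\frac d\rho\,\mathbb E_k[\varphi(x_k^q)v_{i,k}]=t\,\mathbb E_k\nabla_{u_i}\varphi\big(u_k+t(\tilde w-u_k)\big)\Big|_{t=q\sigma}.\tag{10}$$
The map $\nabla_{u_i}\varphi$ is $\kappa$-smooth. Hence, up to an error $Ct^{\kappa+1}$, the right side is a polynomial in $t$ of degree at most $\kappa<2\kappa$, whose derivative at $0$ is $\nabla_{u_i}\varphi(u_k)$. Applying $\sigma^{-1}\sum_qa_q$ gives $\nabla_{u_i}\varphi(u_k)$ up to an error $C\delta$. Clipping adds another $C\delta$. Since $p_k$ is determined by the past, the first bound follows.

Similarly, Taylor's formula gives $\|\sum_qb_qc(x_k^q)-c(u_k)\|\le C\sigma^{2\kappa}=C\delta^2$ for every $v_k$. If $\kappa=1$, clipping adds a bias $C\sigma\delta=C\delta^2$, and the second block of $G_k$ has size $C/\sqrt r\le C/\sigma$. If $\kappa\ge2$, the readings are exact, so $\|\hat c_k-c(u_k)\|\le C\delta^2$ and that block is bounded by $C$. □

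### B. Proof of Theorem III.1

We impose finitely many lower bounds on $K_0$, each depending only on the data. No constant $C$ depends on $K_0$. In Steps 1–5, fix a stage $j$ with $K\ge K_0$ and number its iterations $k=0,\dots,n-1$. Put $\varepsilon=\delta/K^4$. From (3),
$$hn=K,\quad hT=\frac{\sigma}{K^4},\quad h\sqrt{nL}=\frac{\sigma\delta}{K^6},\quad\frac{\sqrt{nL}}T=\frac{\delta}{K^2},$$
$$r\le\frac\sigma{K^2},\qquad\frac hr\le\frac1K,\qquad K^2h\le\varepsilon.\tag{11}$$

**Step 1: A good event.** Freedman's inequality [20] states the following. If martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $v$, then their partial sums ever reach $x$ with probability at most $\exp(-x^2/(2v+2bx))$.

Since $1/(\sigma\delta)\le\sqrt{n/L}$, scalar martingale differences $X_k$ of size $A$ therefore satisfy
$$\mathbb P\Big(\max_{t\le n}\Big|\sum_{k<t}X_k\Big|>3A\sqrt{nL}\Big)\le2e^{-L}.\tag{12}$$
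Let $k'$ be the first index of the window containing $k$. Define the vectors
$$e_k^1=(u_k-u_{k'},0),\qquad e_k^2=\big(u_k-u^r,\sqrt r(\lambda_k-\lambda^r)\big),\qquad e_k^3=(u_k-\Pi_{\mathcal Q}u_k,0),$$
which are determined by the past. Set $X_k^i=\langle G_k-\mathbb E_kG_k,e_k^i\rangle/\|e_k^i\|$, with $X_k^i=0$ if $e_k^i=0$.

Let $A=CK^2/\sigma$ be the size of $G_k$. Apply (12) to the following $m+4$ sequences:

- the three sequences $X_k^i$, of size $2A$;
- the sequence $\|G_k\|^2-\mathbb E_k\|G_k\|^2$, of size $2A^2/(\sigma\delta)$;
- the $m$ entries of $\hat c_k-\mathbb E_k\hat c_k$, of size $C$.

The second application yields $\sum_k\|G_k\|^2\le7nA^2$. By (3) and (11), there is an event $\mathcal E_j$ of probability at least $1-\alpha/(2j^2)$ on which, for every interval $I$ of indices,
$$h\Big|\sum_{k\in I}X_k^i\Big|\le C\varepsilon,\qquad h^2\sum_{k<n}\|G_k\|^2\le C\varepsilon^2,\qquad\frac1T\Big\|\sum_{k\in I}(\hat c_k-\mathbb E_k\hat c_k)\Big\|\le\frac{C\delta}{K^2}.\tag{13}$$
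Steps 2–5 are pathwise arguments on $\mathcal E_j$.

**Step 2: An excursion bound.** Fix $i$. Suppose that numbers $D_k\ge0$ and $\gamma_k\ge-CK^2$ satisfy, for $t_0\le k<t$,
$$D_{k+1}^2\le D_k^2-2hD_k(\gamma_k+X_k^i)+2h^2\|G_k\|^2.\tag{14}$$
Suppose also that $\gamma_k\ge\gamma$ whenever $D_k>\theta$, where $\theta\ge\varepsilon$ and $\gamma\in\mathbb R$. We claim that
$$D_t\le\max\big\{D_{t_0}-\gamma h(t-t_0),\ \theta+[-\gamma]_+h(t-t_0)\big\}+C\varepsilon.\tag{15}$$

If $D_k>\theta$, the inequality $\sqrt{D^2+x}\le D+x/(2D)$ gives
$$D_{k+1}\le D_k-h\gamma-hX_k^i+h^2\|G_k\|^2/\varepsilon.$$
By (13), the last two terms sum to at most $C\varepsilon$ over any interval. If $D_k\le\theta$, then $-h\gamma_k$, $h|X_k^i|$ and $h\|G_k\|$ are all at most $C\varepsilon$, so $D_{k+1}\le\theta+C\varepsilon$.

Now sum from just after the last $k\in[t_0,t)$ with $D_k\le\theta$, or from $t_0$ if there is none. This proves (15).

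**Step 3: The surcharge is reliable.** Within a window, nonexpansiveness of the projection shows that $D_k=\|u_k-u_{k'}\|$ satisfies (14) with $i=1$ and $\gamma_k=-CK^2$, because $\|\mathbb E_kg_k\|\le CK^2$. Taking $\theta=\varepsilon$ in (15),
$$\|u_k-u_{k'}\|\le CK^2hT+C\varepsilon\le C\sigma/K^2,\qquad k'\le k\le k'+T.\tag{16}$$
Combine (16) for two consecutive windows with (13) and Lemma III.1. For $k\ge T$ this gives
$$\|y_k-c(u_k)\|\le C\sigma/K^2\le\sigma/(2K).$$
Consequently,
$$p_{k,l}>\lambda_{k,l}\ \Longrightarrow\ c_l(u_k)\ge\frac\sigma{2K},\tag{17}$$
$$k\ge T\text{ and }c_l(u_k)\ge\frac{2\sigma}K\ \Longrightarrow\ p_{k,l}=\lambda_{k,l}+K^2.\tag{18}$$
Also $c_l(u^r)\le r\lambda_l^r\le C\sigma/K^2\le\sigma/(2K)$. Hence (17) implies
$$\langle p_k-\lambda_k,c(u_k)-c(u^r)\rangle\ge0.\tag{19}$$

**Step 4: Contraction.** Let $V_k=\|e_k^2\|$ and $\mu=\min\{\tau,1\}/2$. For $K\ge\|\lambda^*\|$ we have $\lambda^r\in\Lambda$, and
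$$\lambda^r=\Pi_\Lambda\big(\lambda^r+(h/r)(c(u^r)-r\lambda^r)\big).$$
Nonexpansiveness in (6) and (7) then gives
$$V_{k+1}\le\|e_k^2-hG_k-hS_k\|,\qquad S_k=\Big(0,\frac{r(\lambda_k-\lambda^r)-c(u_k)+c(u^r)}{\sqrt r}\Big).$$
Here $\|S_k\|^2\le CV_k^2/r$, so $h\|S_k\|^2\le\mu V_k^2$ by (11).

Write $\Delta c=c(u_k)-c(u^r)$. Strong monotonicity and (2) give
$$\langle M(u_k),u_k-u^r\rangle\ge\tau\|u_k-u^r\|^2-\langle\lambda^r,\Delta c\rangle.$$
Convexity gives $\langle J(u_k)^\top p_k,u_k-u^r\rangle\ge\langle p_k,\Delta c\rangle$. Finally,
$$\langle S_k,e_k^2\rangle=r\|\lambda_k-\lambda^r\|^2-\langle\lambda_k-\lambda^r,\Delta c\rangle.$$
Add these three relations and use Lemma III.1. For some $C_1\ge1$ depending only on the data,
$$\langle\mathbb E_kG_k+S_k,e_k^2\rangle\ge2\mu V_k^2+\langle p_k-\lambda_k,\Delta c\rangle-C_1K^2\delta V_k .$$
Expanding the square, we find that whenever (19) holds,
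$$V_{k+1}^2\le V_k^2-2hV_k\big(\mu V_k-C_1K^2\delta+X_k^2\big)+2h^2\|G_k\|^2,\tag{20}$$
where $X_k^2$ denotes $X_k^i$ with $i=2$. This is (14) with $\gamma_k=\mu V_k-C_1K^2\delta$.

Apply (15) twice. First take $\theta_0=2C_1K^2\delta/\mu$ as the level and $\gamma=0$. Then take $\theta=\max\{\theta_0,2V_0/(\mu K)\}$ and $\gamma=\mu\theta/2$, for which $\gamma hn\ge V_0$. We obtain
$$\max_{t\le n}V_t\le V_0+CK^2\delta,\qquad V_n\le CV_0/K+CK^2\delta.\tag{21}$$

**Step 5: Distance to the feasible set.** Let $\pi_k=\Pi_{\mathcal Q}u_k$, $D_k=\|u_k-\pi_k\|$ and $\chi_k=\max_l[c_l(u_k)]_+$. If $\bar u$ is the Slater point, then $(su_k+\chi_k\bar u)/(s+\chi_k)\in\mathcal Q$. Together with the Lipschitz continuity of $c$, this gives
$$sD_k/R\le\chi_k\le CD_k.\tag{22}$$
Since $D_{k+1}\le\|u_k-hg_k-\pi_k\|$, inequality (14) holds with $i=3$ and
$$\gamma_k=\langle\mathbb E_kg_k,u_k-\pi_k\rangle/D_k\ge-CK^2,$$
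where $\gamma_k=0$ if $D_k=0$.

Suppose that $k\ge T$ and $D_k>\theta:=2R\sigma/(sK)$, noting that $\theta\ge\varepsilon$ for large $K$. By (22) and (18), the most violated constraint is surcharged. By (17), every surcharged constraint satisfies
$$\langle\nabla c_l(u_k),u_k-\pi_k\rangle\ge c_l(u_k)-c_l(\pi_k)\ge c_l(u_k)\ge0.$$
The remaining terms of $\mathbb E_kg_k$ have norm at most $CK$. Therefore $\gamma_k\ge K^2s/R-CK\ge1$.

Use (16) on the first window, and then (15) with $t_0=T$ and $\gamma=1$. Since $h(n-T)\ge K-1\ge R$, we get
$$\max_{t\le n}D_t\le D_0+C\sigma/K,\qquad D_n\le C\sigma/K.\tag{23}$$

**Step 6: Joining the stages.** Return to the global index $k$, and define
$$H_j(u,\lambda)=\big(\|u-u^*\|^2/r_j+\|\lambda-\lambda^*\|^2\big)^{1/2},\qquad\zeta_j=H_j(u^{r_j},\lambda^{r_j})+K_j^{-1/2}.$$
By Lemma II.1, $\zeta_j\le C$, and $\zeta_j\to0$ if $K_j\to\infty$. During stage $j$, the quantities $H_j(u_k,\lambda_k)$ and $V_k/\sqrt{r_j}$ differ by at most $\zeta_j$. Moreover $K_j^2\delta_j/\sqrt{r_j}=K_j^{-1/2}$ and $4^\kappa\le r_j/r_{j+1}\le C$.

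Let $Y_j$ be the value of $H_j$ at the start of stage $j$. For $K_j\ge K_0$, (21) shows that on $\mathcal E_j$,
$$\max_{k:\,j(k)=j}H_j(u_k,\lambda_k)\le Y_j+C\zeta_j,\qquad Y_{j+1}\le\frac C{K_j}Y_j+C\zeta_j\le\frac12Y_j+C\zeta_j.\tag{24}$$

We also need to convert stages into iterations. We have $n_j=K_j^{14(\kappa+2)}L_j4^{(\kappa+1)j}$ and $n_{j+1}\ge16n_j$. So $j=j(k)$ implies $k\le2n_j$ and $j\le\log(3k)$. Hence
$$4^{-\kappa j}\le2K_j^{21\kappa}(L_j/k)^{\kappa/(\kappa+1)},\qquad L_j\le C\big(\log(2/\alpha)+\log\log(3k)\big).\tag{25}$$

*Item 1.* All the events $\mathcal E_j$ hold with probability at least $1-\sum_j\alpha/(2j^2)\ge1-\alpha$. Since $Y_1\le C/\sqrt{r_1}$, (24) then gives $\|u_k-u^*\|^2\le Cr_j/r_1\le C4^{-\kappa j}$ throughout stage $j$. With (25) this is (9).

Under Assumption 4, the first stage starts in $\mathcal Q$. By (23), each later stage starts within $C\sigma_{j-1}/K_{j-1}\le C\sigma_j/K_j$ of $\mathcal Q$. By (22) and (23),
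$$\max_lc_l(u_k)\le C\sigma_j/K_j\le s\sigma_j$$
throughout stage $j$. By (5), all plays are feasible.

*Items 2 and 3.* By the Borel–Cantelli lemma, almost surely $\mathcal E_j$ holds for all large $j$. Then (24) gives
$$\limsup_kH_{j(k)}(u_k,\lambda_k)\le C\limsup_j\zeta_j.$$
Thus $\|u_k-u^*\|^2\le Cr_j\le C4^{-\kappa j}$ eventually, and (9) follows from (25). The feasibility argument for stage $j$ used only $\mathcal E_{j-1}\cap\mathcal E_j$ and $K_{j-1}\ge K_0$, so it applies to all large $j$. If $K_j\to\infty$, the upper limit is $0$, which proves item 3.

*Item 4.* Without the surcharge, (19) is trivial, so (20) holds on every path. Take expectations and apply Young's inequality. Since $h\,\mathbb E\|G_k\|^2\le C\delta^2$,
$$\mathbb EV_{k+1}^2\le(1-\mu h)\,\mathbb EV_k^2+ChK^4\delta^2 .$$
Within a stage, therefore, $\mathbb EV_t^2\le e^{-\mu ht}\,\mathbb EV_0^2+CK^4\delta^2$. As $e^{-\mu K/2}\le C/K$, the bounds (21) hold with each $V_t$ replaced by its root mean square. By Minkowski's inequality, so does (24) for $H_j$ and $Y_j$. The first inequality of (25), with $L_j=1$, completes the proof. □

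### C. Proof of Theorem III.2

**A testing bound.** Let a uniform random sign select one of two equivalent laws $P_+,P_-$ for the observations. Suppose that both $\int dP_+^2/dP_-$ and $\int dP_-^2/dP_+$ are at most $\Gamma$. Let $\pi$ be the posterior probability of $+$, and put $W=\pi(1-\pi)$. Any guess of the sign has conditional error probability at least $W$. Direct integration gives $\mathbb E[1/\pi]=\frac12(3+\int dP_-^2/dP_+)$, and symmetrically for $1-\pi$. Hence, using Jensen's inequality for the second bound,
$$\mathbb E[1/W]\le3+\Gamma,\qquad\mathbb EW\ge1/(3+\Gamma).\tag{26}$$

Suppose that two mean functions differ by at most $\Delta$ in norm everywhere, and are observed at $t$ adaptively chosen points with independent standard Gaussian noise. Integrating out the observations from last to first shows that we may take $\Gamma=e^{t\Delta^2}$. The same holds for mixtures of such pairs, by joint convexity of $(x,y)\mapsto x^2/y$.

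**The family.** Fix an infinitely differentiable $\varphi$ supported in $[-1,1]$, with $|\varphi|\le1$ and $\varphi(x)=x$ on $[-1/2,1/2]$. Choose $\beta\in(0,1/4]$ with $\beta\|\varphi''\|_\infty\le1/2$. For $\omega\in\{\pm1\}^{\mathbb N}$, put
$$\Delta_j=4^{-j},\qquad z_j=\beta\sum_{i\le j}\omega_i\Delta_i^\kappa,\qquad\psi_\omega(x)=\frac{x^2}2-\beta\sum_{j\ge1}\omega_j\Delta_j^{\kappa+1}\varphi\Big(\frac{x-z_{j-1}}{\Delta_j}\Big).$$
The $j$th term is supported in $I_j=[z_{j-1}-\Delta_j,z_{j-1}+\Delta_j]$. It is affine on the middle half of $I_j$, which contains $I_{j+1}$. So the derivatives of orders $2,\dots,\kappa+1$ of different terms are nonzero on disjoint sets, and they are uniformly bounded. The series converges uniformly together with its first $\kappa$ derivatives. It follows that $\psi_\omega'$ is $\kappa$-smooth and $\frac12$-strongly monotone, uniformly in $\omega$.

The limit $z_\infty$ lies in every middle half, so $\psi_\omega'(z_\infty)=z_\infty-\beta\sum_j\omega_j\Delta_j^\kappa=0$. Summing geometric series gives
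$$\omega_j(z_\infty-z_{j-1})\ge\tfrac23\beta\Delta_j^\kappa,\qquad\|\psi_\omega-\psi_{\omega'}\|_\infty\le\Delta_j^{\kappa+1}\ \text{ if }\omega_i=\omega_i'\text{ for all }i<j.\tag{27}$$

Take $\mathcal U=[-2,2]^2$, $f_1=\psi_\omega(u_1)$, $f_2=u_2^2/2$ and $c(u)=u_1+u_2-2$, with independent standard Gaussian noise on $f_1$ only. Assumptions 1–4 hold with $u^\circ=0$, $\rho=1/2$ and $s=1$, and $u^*=(z_\infty,0)$.

Draw the signs independently and uniformly. Let $B_{j,t}$ be the event $\omega_j(\hat u_{t,1}-z_{j-1})\le0$, where $\hat u_{t,1}$ is the first coordinate of $\hat u_t$. By (27),
$$\|\hat u_t-u^*\|\ge\tfrac23\beta\Delta_j^\kappa\quad\text{on }B_{j,t}.\tag{28}$$
Conditionally on $\omega_1,\dots,\omega_{j-1}$, the testing bound applies to $\omega_j$ with $\Gamma=\exp(t\Delta_j^{2\kappa+2})$.

*Item 1.* For $j\ge2$ let $t_j=\lfloor\frac12\Delta_j^{-2\kappa-2}\log j\rfloor$. Let $\mathcal F_j$ be generated by $\omega_1,\dots,\omega_{j-1}$, the algorithm's random seed and the first $t_j$ observations. These $\sigma$-algebras increase, and $B_{j,t_j}\in\mathcal F_{j+1}$.

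By the testing bound, $\mathbb P(B_{j,t_j}\mid\mathcal F_j)\ge W_j$ with $\mathbb E[1/W_j]\le3+\sqrt j$. Thus $\sum_j1/(j^2W_j)<\infty$ almost surely. Since
$$\frac2j\le W_j+\frac1{j^2W_j},$$
we have $\sum_jW_j=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many of the events $B_{j,t_j}$ occur.

Now $\log\log t_j\sim\log j$, so $\Delta_j^{2\kappa+2}\sim\log\log t_j/(2t_j)$. By (28), the asserted bound holds almost surely under the joint law of the signs and the observations. By Fubini's theorem it holds almost surely for some fixed $\omega$.

*Item 2.* Take the least $j\ge1$ with $t\Delta_j^{2\kappa+2}\le\log(1/(2\alpha))$. By (26),
$$\mathbb P(B_{j,t})\ge\frac1{3+1/(2\alpha)}>\alpha,$$
and so $\mathbb P(B_{j,t}\mid\omega)>\alpha$ for some $\omega$. Minimality of $j$ gives
$$\Delta_j^{2\kappa+2}\ge4^{-2\kappa-2}\min\{1,\log(1/(2\alpha))/t\}.$$
Since $\log(1/(2\alpha))\ge\frac23\log(1/\alpha)$, the claim follows from (28).

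*Item 3.* On $\mathcal U=[-2,2]^2$, let $f_1=u_1^2/2$ and $f_2=(u_2-1)^2/2$. With $\theta=t^{-1/4}/2$, define
$$c^\pm(u)=\big(u_2+\theta(u_1\mp\theta),\ u_2-\theta(u_1\mp\theta)\big).$$
Assumptions 1, 2 and 4 hold with $u^\circ=(0,-3/2)$ and $\rho=s=1/2$. Condition (1) holds at $u^*=(\pm\theta,0)$, with multiplier $(0,1)$ for $c^+$ and $(1,0)$ for $c^-$.

Since $\|c^+-c^-\|^2=8\theta^4=1/(2t)$, (26) applies with $\Gamma=e^{1/2}$. In one of the two games, therefore, $\pm\hat u_{t,1}\le0$ with probability at least $1/(3+e^{1/2})>1/5$. On that event $\|\hat u_t-u^*\|^2\ge\theta^2=1/(4\sqrt t)$. □
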